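\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\emp}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\nrec}{n_{\rm rec}}
\newcommand{\kp}{k_{\rm pad}}

\title{Pretraining on $\widetilde O(q^2)$ Records Makes a $q$-State Task\\ Learnable from $O(q)$ Rewards}
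\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward can select a task cheaply if the model already performs the computation that the task needs. Yang and Li (2026) proved that a transformer trained by Adam, first on noisy records of a $q$-state mechanism and then on terminal rewards, reaches held-out success $7/8$. Their path uses $\widetilde\Theta(q^9H^4)$ verifier queries against a lower bound of order $q$. It also needs a horizon $H>10^8$, almost noiseless records, and more than $q^{10^7}$ of them. We close the gap in queries, and the gap in records as a function of $q$. With the same architecture and optimizer, one REINFORCE update on $\lceil(1+\rho)q\log(2/\delta)\rceil$ queries gives success $1-\varepsilon$ on every prompt with probability $1-\delta$, for any $\varepsilon,\delta,\rho\in(0,1)$. The result holds for every $H\ge5$, every noise rate below one and every Latin-square mechanism. The source stage reads $q^2\operatorname{poly}(H,\log q)$ records at fixed noise and accuracy. At fixed confidence the query count is optimal in order among all learners, and its leading constant is optimal among baseline-zero on-policy learners. No learner with so few queries can lower the exponent of $q$ in the record count.
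\end{abstract}

\section{Introduction}
Reinforcement learning from a verifier starts from a model shaped by prediction. How many rewards should such a model need in order to take up a new task? If prediction has supplied a mechanism and only a choice among $q$ uses of it remains, about $q$ trials ought to be enough. An explicit search achieves this. It is less clear that gradient training does, because the few rewarded samples must change shared parameters on all inputs without damaging the mechanism stored in them.

\citet{YL} introduced a sequential task in which this question can be posed exactly. Source records show noisy executions of an unknown transition table. Rewards depend on a hidden first operation, called the binding, and test words are disjoint from training words. They show that training rewards alone cannot determine the test answers. Their main learning result (Theorem~4.2, stated formally as Theorem~F.1) follows one transformer from random initialization through both stages. Its budgets, however, are far above their own lower bounds and those of their symbolic table learner. Table~\ref{tab:compare} shows how we improve that theorem.

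\begin{table}[h]\centering\small
\caption{The sequential Adam theorem of \citet{YL} and Theorem~\ref{thm:main}. Here $a$ is the probability that a source transition follows the mechanism. Appendix~\ref{app:earlier} derives the middle column from their parameter formulas.}\label{tab:compare}
\begin{tabular}{lll}\toprule
 & Yang and Li & This paper\\\midrule
Verifier queries & $\widetilde\Theta(q^9H^4)$ & $\lceil(1+\rho)q\log(2/\delta)\rceil$\\
Source records & more than $q^{10^7}$ & $\widetilde O(q^2H^{45}/(a\rho)^2)$\\
Held-out success & $7/8$ & $1-\varepsilon$\\
Reward updates & two & one\\
Horizon & $H>10^8$, growing with $q$ & every $H\ge5$\\
Source noise & $a=1-1/(64H)$ & every $a\in(0,1]$\\
Mechanisms & one binary family & all Latin squares\\\bottomrule
\end{tabular}
\end{table}

\paragraph{A ranking from few records.}
We do not ask the source model to be calibrated. We ask only that it rank the correct token first on every legal prefix and treat the $q$ possible bindings almost equally. A strongly regularized predictor does this after $\widetilde O(q^2)$ records. The proof rests on an exact linear equation for the difference of two output rows.

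\paragraph{A task from one rewarded trajectory.}
At the regularized optimum, the gradient of the unpenalized loss is a multiple of the weights. One update without the penalty therefore rescales the logits and turns the ranking into reliable execution. A single rewarded trajectory then fixes the binding on all prompts, so the reward stage only has to wait for its first success.

\paragraph{Contributions.}
\begin{itemize}
\item A finite Adam path whose query count is independent of the horizon, the noise and the target accuracy (Theorem~\ref{thm:main}).
\item A margin bound for the empirical ridge optimum on all legal prefixes, seen or unseen, from a sample nearly quadratic in $q$ (Proposition~\ref{prop:ridge}).
\item Lower bounds that match the query count, including its leading constant for baseline-zero on-policy training, and the exponent of $q$ in the record count (Theorem~\ref{thm:lower}).
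\end{itemize}

\section{Related Work}
We group earlier work by the stage it explains: acquiring a computation, selecting its use from rewards, and passing from one stage to the other.

\subsection{Learning across source and adaptation stages}
\paragraph{The sequential task.}
The task, the architecture and the reduction to quadratic lag features are due to \citet{YL}. So are the use of a ridge penalty to control the output format, and the two interaction functions in Lemma~\ref{lem:signal}. Their table learner uses $O(q^2a^{-2}\log(q/\delta)+H)$ tokens and $q-1$ queries, so these information budgets were known to be attainable. What is new here is that next-token training followed by REINFORCE attains them in $q$.

\paragraph{Other trained sequence models.}
\citet{Tsilivis} follow a linear autoregressive model through prediction and reinforcement on a parity task that is already present in the prediction data. \citet{HuangCoT} prove that transformers learn state tracking from chains of thought, and \citet{HuangRL} analyze outcome rewards when the one-step skill is given. The latter two papers study how attention is learned, which we do not.

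\subsection{The cost of reward learning}
\paragraph{Coverage and selection.}
For linear autoregressive models with margin $\gamma$, \citet{MHE} obtain expected error $\varepsilon$ from $\widetilde O((\alpha^{-1}+\varepsilon^{-1})/\gamma^2)$ queries, where $\alpha$ is the likelihood of the answer under the base model. \citet{Barzilai} analyze REINFORCE when it selects among supplied deterministic skills. \citet{Rajaraman} use curricula and a prediction oracle to learn semiautomata under weak coverage. These guarantees are averages over the prompt distribution used in training. Ours holds for each prompt, including those of training probability zero, and the skills are learned along the same path.

\subsection{Sharpening and analytic tools}
\paragraph{Borrowed ideas.}
Low-temperature sampling can remove the noise of demonstrators \citep{Zhang}, and sharpening has been proposed as an account of self-improvement \citep{HuangSharp}. \citet{Tanay} observe that weight decay acts like a temperature. Our last source update realizes this effect as an optimizer step. The decoupling of output rows is related to the multinomial--Poisson transformation \citep{Baker}. Its analysis is in the spirit of the operator treatment of kernel ridge regression \citep{SmaleZhou}. The reward step uses the Gaussian identity of \citet{Bussgang}.

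\section{Framework and Preliminaries}\label{sec:setup}
\paragraph{States and operations.}
States $\cS$ and controls $\cU$ are disjoint alphabets of size $q\ge4$. The vocabulary $\cV$ is the union of four \emph{classes}: $\cS$, $\cU$, $\{\mathrm{EOS}\}$ and $\{\mathrm{PAD}\}$. A \emph{mechanism} is a Latin square $\phi$, meaning that $\phi_u(s)\in\cS$ is bijective in $s\in\cS$ and in $u\in\cU$. Every group multiplication table is an example. A \emph{world} is a mechanism together with a binding $\eta\in\cU$.

Fix $H\ge5$. A law on suffixes $(U_2,\ldots,U_H)$ is \emph{balanced} if any $H-2$ of its coordinates are independent and uniform, and no suffix has more than twice its uniform probability. Both training stages draw suffixes from a balanced law.

The \emph{binary family} of \citet{YL} has $q=2m$ and $m=2^{2r+1}$ with $r\ge1$. Both alphabets are indexed by $\mathbb F_2\times\mathbb F_2^{2r+1}$, and
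\[
\phi_{(b,u)}(s,z)=(s+b+\theta_{u,z},\,z+u),\qquad\theta\in\mathbb F_2^{m\times m}.
\]
The coordinate $z$ is called public and $s$ private. The tag of $u=(x,y,t)$ is $\ell(u)=t+x\cdot y$. Training suffixes are uniform with even total tag, and held-out suffixes have odd total tag. These mechanisms are Latin squares. The training law is balanced because the tag of a uniform control is a fair bit.

\paragraph{Source records.}
A record is the string of $N=2H+2$ tokens
\[
S_0,U_2,\ldots,U_H,U_1,S_1,\ldots,S_H,\mathrm{EOS}.
\]
The tokens $S_0,U_1$ are uniform and independent of each other and of the suffix. With probability $a$ we have $S_i=\phi_{U_i}(S_{i-1})$, and otherwise $S_i$ is reset to a uniform state. The binding does not affect this law. The source loss is next-token cross-entropy averaged over all $N$ positions, with prefixes padded on the left to length $N$.

\paragraph{Terminal feedback and success.}
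Given a prompt $X=(S_0,U_2,\ldots,U_H)$, the policy samples $H+2$ tokens from the full vocabulary. The \emph{exact trajectory of $A\in\cU$} is $A,Y_1,\ldots,Y_H,\mathrm{EOS}$, where $Y_1=\phi_A(S_0)$ and $Y_i=\phi_{U_i}(Y_{i-1})$. Distinct controls $A$ give distinct endpoints $Y_H$. We assume only that the verifier accepts the exact trajectory of $\eta$ and rejects every output with another endpoint. The verifier of Yang and Li, which also checks the grammar and the public coordinates, has both properties.

We use their four metrics. $E(w,X)$ is the probability of a well-formed output with the right endpoint, and $S(w,X)$ also requires $A=\eta$. $M(w,X)$ is the probability of a control followed by $\phi_\eta(S_0)$. $V(w,X)$ is the probability of a grammar violation or, in the binary family, a public-coordinate violation.

\paragraph{Network and optimizer.}
With $e_l$ the embedding of the token at lag $l=0,\ldots,N-1$, their network is
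\begin{align*}
\alpha_h(l)&=\operatorname{softmax}_l\big(b_h(l)/t_{\rm att}+\ip{Q_he_0}{K_he_l}/\sqrt{d_h}\big),\\
z&=e_0+R^{-1/2}\textstyle\sum_{h=1}^RO_h\sum_l\alpha_h(l)V_he_l,\\
u_{\rm ff}&=z+U\big((Bz+b_{\rm ff})\odot(Cz+c_{\rm ff})\big)+b_{\rm out}\in\R^d .
\end{align*}
The first member has logits $Wu_{\rm ff}$. The second applies $W$ to $g\odot\sqrt2u_{\rm ff}/\sqrt{1+\norm{u_{\rm ff}}^2/12}$, with a trainable gain $g$. We call $W$ the \emph{readout} and all other parameters the \emph{backbone}.

Adam \citep{KingmaBa} moves a coordinate by its step size times $\widehat m/(\sqrt{\widehat v}+\epsilon)$, where $\epsilon>0$ is the offset. Here $\widehat m$ and $\widehat v$ average the past gradients and their squares, with weights proportional to $0.9^{\rm age}$ and $0.999^{\rm age}$. The reward stage keeps all parameters, resets both moments and ascends the REINFORCE estimate with baseline zero \citep{Williams}. This estimate is the batch mean of the reward times the gradient of the log-probability of the whole output.

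\section{Information and a query-optimal neural learning path}
\subsection{What every learner must spend}
Say that a learner \emph{succeeds} if its final policy has $E>1/2$ on every held-out prompt.

\begin{theorem}[Necessary resources]\label{thm:lower}
Let $\delta\le1/2$. Suppose that a learner uses $\nrec$ records and $Q$ queries, and succeeds with probability at least $1-\delta$ in every world of the binary family. Then:
\begin{enumerate}
\item $Q\ge(1-\delta)q-1$.
\item $4aH\nrec+Q\ge q^2/4-q-2$.
\item If it samples its queries from its policy on fresh prompts, and leaves the policy unchanged until some reward is positive, then $Q\ge(q-2)\log\frac{1-1/q}{\delta}$.
\end{enumerate}
\end{theorem}

The first bound is the singleton argument of \citet{YL}. The second is a version of their packing bound for the every-prompt criterion. The third applies to baseline-zero REINFORCE with Adam, for any batch sizes and any number of updates. The proof is in Appendix~\ref{app:lower}.

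\subsection{A neural learner at these budgets}
The learner starts from a random initialization that does not depend on the world, and does the following.
\begin{enumerate}
\item It draws $\nrec$ records and makes $T$ full-batch Adam updates on the source loss plus an $L_2$ penalty on all parameters.
\item It makes one further source update, with a large readout step and without the penalty. Call the result $w_s$.
\item It samples $Q$ outputs on fresh training prompts and makes one reward update. Call the result $w_f$.
\end{enumerate}
Every parameter has a positive step size throughout, and all readout rows share the same step size.

\begin{theorem}[Source learning and one reward update; informal version of Theorem~\ref{thm:formal}]\label{thm:main}
Let $q\ge4$, $H\ge5$, $a\in(0,1]$ and $\varepsilon,\delta,\rho\in(0,1)$. For either network member, the learner can be run with
\[
Q=\big\lceil(1+\rho)\,q\log(2/\delta)\big\rceil,\qquad
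\nrec=O\Big(\frac{q^2H^{45}}{a^2\rho^2}\log^{24}\frac{qH}{\varepsilon\delta\rho}\Big),
\]
so that the following holds. For every world and balanced training law, with probability at least $1-\delta$, every prompt $X\in\cS\times\cU^{H-1}$ satisfies
\[
\min\{E,M,S\}(w_f,X)\ge1-\varepsilon,\qquad V(w_f,X)\le\varepsilon,\qquad
\max\{E,M,S\}(w_s,X)\le\frac{1+\rho}q .
\]
\end{theorem}

\paragraph{Reading the theorem.}
In the binary family, the choice $\varepsilon=1/128$ gives the success, gain and violation bounds of Yang and Li. The ratio of $Q$ to the third bound of Theorem~\ref{thm:lower} tends to $1+\rho$ as $q\to\infty$ and $\delta\to0$. Now fix $a,\varepsilon,\delta,\rho$ and let $H$ be polylogarithmic in $q$. Then one training path is optimal up to a constant factor in queries and up to a polylogarithmic factor in records.

\paragraph{Two output rows satisfy a linear equation.}
Near its initialization, the network is a linear softmax model on quadratic features $\Phi$. A bound on the Euclidean error of the whole readout adds up the noise of all $q$ rows, which is too costly at $q^2$ records. Instead we subtract the optimality conditions of two rows $y,y'$. Their difference $D$ solves a ridge regression equation exactly, with weights given by the logarithmic mean of the two predicted probabilities. We first show that these weights are of order $1/q$ and depend almost only on the position. The equation then gives the value of $D$ on each prefix, up to an error smaller than the transition signal.

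\paragraph{Short horizons need no mixing.}
At short horizons, the training split correlates $S_1$ with $S_H$. Yang and Li suppress this correlation by taking $H$ large. We give the current token much more weight than the other lags. To first order, the split then enters through a single term, which is at most $5/6$ of the true signal.

\paragraph{Why the last source update matters.}
In the binary family, a model that reproduces the source transitions passes the public checks with probability $(a+2(1-a)/q)^H$. For fixed $a<1$ it would wait exponentially long for a reward. The last source update multiplies the logits by a prescribed factor. The model then executes the noiseless mechanism while still choosing its first control almost uniformly.

\paragraph{How one reward selects the binding.}
With high probability, every rewarded output is the exact trajectory of $\eta$. The gradient of row $\eta$ is then essentially a positive combination of prompt features, and the gradient of every other control row is a negative combination of features. On Gaussian features, Adam's coordinatewise normalization only rescales each row. The features of any two prompts have inner product at least $1/4$, so the update favors $\eta$ on all prompts.

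\section{Discussion}
\paragraph{What differs from the earlier path.}
The architecture, data law, losses and optimizer are those of Yang and Li, but the training choices are not. We use other Gaussian scales and start the feed-forward biases at zero. We reuse one sample for a fixed number of updates, and we drop the penalty one update earlier. Our source offset is large, so that Adam is close to momentum descent in that stage. Our reward offset may be arbitrarily small, which includes the sign-like regime.

\paragraph{What remains open.}
The factor $H^{45}$ is not matched by a lower bound, and we have not tried to optimize it. The widths and the number of source updates are polynomials of large degree. As in the earlier theorem, the backbone stays close to its initialization, so the result does not explain how attention is learned. We do not address the contextual memory task of Yang and Li.

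\section{Conclusion}
In the sequential task, next-token training and REINFORCE need no more verifier queries, in order, than an explicit search over bindings. Prediction only has to rank tokens correctly, and nearly $q^2$ records suffice for that. Once the ranking has been sharpened, the first reward determines the task on every prompt.

\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Reading map and complete statement}
Appendix~\ref{app:lower} proves the lower bounds. Appendices~\ref{app:law} and~\ref{app:ridge} analyze ridge regression on ideal features. Appendix~\ref{app:net} realizes those features in the network, and Appendix~\ref{app:path} follows Adam through both stages. No result of \citet{YL} is used as a premise.

\begin{definition}[Budgets]\label{def:budgets}
Let $C_0$ be a sufficiently large absolute constant. Put
\begin{gather*}
Q=\lceil(1+\rho)q\log(2/\delta)\rceil,\quad \varepsilon_0=\frac{\rho\varepsilon\delta}{200Q},\quad L=\log\frac{N|\cV|}{\varepsilon_0},\quad \gamma=144(L+3),\quad\tau=8\gamma+L+1,\\
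P=C_0N^2\log(qN),\quad\lambda=\frac1{q^{3/2}P},\quad\omega=P^{-7},\quad\nu=\frac1{N\omega},\quad\xi=NP\sqrt\omega,\quad\mu=\frac{a\omega}{q^2},\\
\vartheta=\frac{a\rho\,\omega^{3/2}}\tau,\qquad\nrec=\Big\lceil\frac{C_0q^2N^3}{\vartheta^2}\log\frac{qN}\delta\Big\rceil,\qquad\Theta=\frac{4\lambda\tau}\mu .
\end{gather*}
\end{definition}

Here $\lambda$ is the ridge coefficient, $\omega$ the weight of an earlier lag, $\mu$ the size of the transition signal and $\vartheta$ the sampling tolerance. The last source update multiplies the logits by $\Theta\ge\tau$.

The symbols $\lesssim$ and $O(\cdot)$ in the proofs hide absolute constants that do not depend on $C_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in all other parameters. Since $N^2\le P/C_0$, we have
\begin{equation}\label{eq:sizes}
N^2P\xi=o(1),\qquad \max\{N^2\omega,\sqrt{N\omega}\}\le\xi,\qquad\nu\ge1,\qquad\vartheta\le\omega^{3/2},\qquad\frac\vartheta{q^2}=\frac{\mu\sqrt\omega\,\rho}\tau .
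\end{equation}

\begin{theorem}[Source learning and one reward update]\label{thm:formal}
Let $q\ge4$, $H\ge5$, $a\in(0,1]$ and $\varepsilon,\delta,\rho\in(0,1)$. Take $Q$ and $\nrec$ from Definition~\ref{def:budgets}, and any normalized reward offset $\epsilon_f\in(0,1/Q]$. For either network member there are widths, Gaussian scales, a temperature, a penalty, an update count $T$, steps and offsets with the following properties. They depend only on $(q,H,a,\varepsilon,\delta,\rho,\epsilon_f)$. They and their reciprocals are bounded by a polynomial in $q$, $H$ and $1/(a\varepsilon\delta\rho\epsilon_f)$. For every world, balanced training law and verifier of Section~\ref{sec:setup}, with probability at least $1-\delta$, on every prompt $X$:
\begin{enumerate}
\item $w_f$ generates the exact trajectory of $\eta$ with probability at least $1-\varepsilon$;
\item $E(w_s,X)$, $M(w_s,X)$ and $S(w_s,X)$ are at most $(1+\rho)/q$.
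\end{enumerate}
\end{theorem}

Below, ``polynomial'' always has the meaning it has in this statement. The proof closes Appendix~\ref{app:path}.

\section{Resources that every learner needs}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For parts 1 and 3, fix the mechanism and draw $\eta$ uniformly. The records do not depend on $\eta$. A given output on a given prompt is accepted for at most one $\eta$, and a given policy succeeds for at most one $\eta$.

\emph{Part 1.} Condition on the records, the prompts and the learner's coins, and follow the run in which all replies are zero. At most $Q$ bindings leave this run, and its final policy succeeds for at most one more. Hence $1-\delta\le(Q+1)/q$.

\emph{Part 3.} Condition on the policy at the start of the reward stage. Let $p_\eta$ be its probability of a reward on one query, so that $\sum_\eta p_\eta\le1$. The unchanged policy fails for at least $q-1$ bindings. By convexity, the failure probability is at least
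\[
\frac{q-1}q\Big(1-\frac1{q-1}\Big)^Q\ge\Big(1-\frac1q\Big)e^{-Q/(q-2)}.
\]
This must be at most $\delta$.

\emph{Part 2.} Let $v=(0,0,1)$, which has tag one. Consider the $2^{m(m-2)}$ worlds with $\eta=(0,0)$ and $\theta_{0,\cdot}=\theta_{v,\cdot}=0$. For $u\notin\{0,v\}$, choose $u'\in\{0,v\}$ so that the suffix $(0,u),(0,u'),(0,0),\ldots,(0,0)$ is held out. Starting from $S_0=(0,z)$, its target has private bit $\theta_{u,z}$. So a policy succeeds in at most one of these worlds.

Condition on the coins, prompts, initial states, controls, reset times and reset values, whose law does not depend on $\theta$. If $J$ source transitions are not resets, the records and replies take at most $2^{J+Q}$ values as $\theta$ varies. Markov's inequality gives $\Pr(J>4aH\nrec)\le1/4$. Averaging over the worlds yields
\[
\tfrac12\le\tfrac14+2^{4aH\nrec+Q-m(m-2)},
\]
and $m(m-2)=q^2/4-q$.
\end{proof}

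\section{The source law in feature coordinates}\label{app:law}
For $0\le t<N$, let $\cX_t$ be the set of all strings with the class pattern of the first $t$ tokens of a record, and let $\cX=\bigcup_t\cX_t$. The only member of $\cX_0$ is the empty prefix $\varnothing$. We write $x_l$ for the token at lag $l$, which is PAD when $l\ge t$. Let $Y$ be the next token and $c(t)$ its class. The source expectation at position $t$ is $\E_t$, the average over the sample is $\Eh_t$, and $\emp{\cdot}=\sum_t\Eh_t[\cdot]$.

The prompts form the set $\cX_H$. For $t>H$, the \emph{correct token} at $x\in\cX_t$ is $\phi_{x_0}(x_H)$ if $t=H+1$, is $\phi_{x_H}(x_0)$ if $H+2\le t\le2H$, and is EOS if $t=2H+1$.

\begin{lemma}[Independence within a record]\label{lem:indep}
\leavevmode
\begin{enumerate}
\item[(a)] Each $S_i$ is uniform and independent of $(U_1,\ldots,U_H)$.
\item[(b)] Let $i\ge2$, and let $Z$ be a token before $S_i$ other than $U_i$. Then $U_i$ is uniform and independent of $(S_{i-1},Z)$, except possibly when $i=H$ and $Z$ is $S_1$.
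\item[(c)] Any two tokens of a record are independent, except possibly $S_1$ and $S_H$.
\end{enumerate}
Under the uniform suffix law there are no exceptions. Every event has at most twice its probability under that law.
\end{lemma}
\begin{proof}
Given the controls, every transition preserves the uniform law, which proves (a).

If $Z$ is a control or is $S_{i-1}$, then (b) follows from (a) and the pairwise independence of the controls. If $Z$ is $S_0$, condition on the suffix. Averaging over $U_1$ makes $S_1$, and hence $S_{i-1}$, uniform and independent of $S_0$. If $Z$ is $S_j$ with $1\le j\le i-2$, the law of $(S_j,S_{i-1})$ given the controls depends only on $U_{j+1},\ldots,U_{i-1}$. Together with $U_i$ these are $i-j$ suffix controls, and $i-j\le H-2$ outside the stated exception.

For two states, (c) follows from (b), or from the independence of $U_1$ and $S_0$, because $u\mapsto\phi_u(s)$ is a bijection. The other pairs are covered by (a) and balance. The same arguments have no exception under the uniform law, and the last claim is the density bound in the definition of balance.
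\end{proof}

\begin{definition}[Ideal features]\label{def:features}
Put $\omega_0=1$ and $\omega_l=\omega$ for $l\ge1$. Put $\nu_{\rm PAD}=\nu$ and $\nu_v=1$ for the other tokens. Define
\[
r(x)=\big(\sqrt{\omega_l\nu_v}\,\one\{x_l=v\}\big)_{l,v},\qquad\Phi(x)=r(x)\otimes r(x)\in\R^k,\qquad K(x,x')=\ip{\Phi(x)}{\Phi(x')},
\]
where $k=(N|\cV|)^2$. Let $\Phi_0(t)$ be the uniform average of $\Phi$ over $\cX_t$, and let $\cH_0$ be the span of these $N$ vectors. Put $\Phi_\perp(x)=\Phi(x)-\Phi_0(t)$, and let $K_\perp$ be its kernel. For $f\in\R^k$ write $f(x)=\ip f{\Phi(x)}$, and let $f_0,f_\perp$ be the projections of $f$ on $\cH_0$ and on its orthogonal complement. The norm $\norm\cdot_\infty$ is the maximum over $\cX$.
\end{definition}

For $x\in\cX_t$ and $x'\in\cX_{t'}$, let $I_l=\one\{x_l=x'_l\ne\mathrm{PAD}\}$. If $(t,t')\ne(0,0)$, then
\begin{equation}\label{eq:kernel}
K(x,x')=(\kp+\iota)^2,\qquad\kp=1-\frac{\max(t,t')}N,\qquad\iota=I_0+\omega\sum_{l\ge1}I_l\le2 .
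\end{equation}
Thus $K\ge0$, and $K\ge1/4$ on pairs of prompts. Also $\norm{\Phi(x)}\le3$ for $x\ne\varnothing$, and $\norm{\Phi(\varnothing)}\le2\nu$.

\begin{lemma}[Position and token components]\label{lem:geometry}
\leavevmode
\begin{enumerate}
\item[(a)] Every $\Phi_\perp(x)$ is orthogonal to $\cH_0$, and $|K_\perp|\lesssim\iota+1/q$. In particular $f_0(x)$ depends only on $t$, and we write it as $f_0(t)$.
\item[(b)] For $\beta\in\R^N$ there is $f\in\cH_0$ with $f(t)=\beta_t$ for all $t$ and, setting $\beta_N=0$,
\[
\norm f^2\le\nu^{-2}(\beta_0-\beta_1)^2+N^2\sum_{l\ge1}(\beta_l-\beta_{l+1})^2 .
\]
\item[(c)] For $\beta\in\R^N$ we have $\norm\beta\le2N\norm{\sum_t\beta_t\Phi_0(t)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For uniform $x'\in\cX_{t'}$, the $I_l$ are independent. Their means are $0$ or $1/q$ and depend only on $(t,t')$. Hence $\ip{\Phi(x)}{\Phi_0(t')}$ is constant on $\cX_t$, which is the orthogonality. It follows that $K_\perp$ is $K$ minus its uniform average. The bound follows from $0\le K-\kp^2\le4\iota$ and $\Phi_\perp(\varnothing)=0$.

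(b) The coordinate of $\Phi(x)$ indexed by $(l,\mathrm{PAD})$ twice is $\one\{t\le l\}/N$ for $l\ge1$, and is $\nu\one\{t=0\}$ for $l=0$. Give these coordinates the coefficients $N(\beta_l-\beta_{l+1})$ and $(\beta_0-\beta_1)/\nu$, and project on $\cH_0$.

(c) The vector of (b) has norm at most $2N\norm\beta$. Its inner product with $\sum_t\beta_t\Phi_0(t)$ is $\norm\beta^2$.
\end{proof}

\begin{lemma}[The transition signal]\label{lem:signal}
For a state or control $y$ and for $x\ne\varnothing$, put
\[
G_y(x)=\sum_{t':\,y\in c(t')}\E_{t'}\big[K(x,\cdot)(\one\{Y=y\}-1/q)\big].
\]
If $y$ is a control, then $G_y=0$, and we set $\sigma_y=0$. For states $y$ there are functions $\sigma_y$ such that:
\begin{enumerate}
\item[(a)] $|\sigma_y|\lesssim N\mu$ and $|G_y-\sigma_y|\lesssim N^3\omega\mu$;
\item[(b)] $\E_t[\sigma_y\mid x_0]=0$ for every $t\ge1$;
\item[(c)] if $H<t\le2H$ and $y$ is the correct token at $x\in\cX_t$, then $\sigma_y(x)-\sigma_{y'}(x)\ge\mu/3$ for every other state $y'$.
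\end{enumerate}
\end{lemma}
\begin{proof}
Each term in the expansion of \eqref{eq:kernel} involves at most two tokens of the random prefix. Any three of $S_0,U_1,\ldots,U_H$ are independent and uniform, since $H-2\ge3$. This proves the claim for controls.

Let $y$ be a state. Position $0$ contributes nothing. Put $\chi_i=\one\{\phi_{U_i}(S_{i-1})=y\}-1/q$. Averaging over the reset gives
\[
G_y(x)=a\sum_{i=1}^H\E_{H+i}\Big[\Big((\kp+I_0)^2+2\omega(\kp+I_0)\sum_{l\ge1}I_l+\omega^2\Big(\sum_{l\ge1}I_l\Big)^2\Big)\chi_i\Big].
\]
The variable $\chi_i$ averages to zero over either $U_i$ or $S_{i-1}$. Lags $0$ and $H$ of the random prefix hold $(U_1,S_0)$ if $i=1$, and $(S_{i-1},U_i)$ if $i\ge2$. Hence the first summand has mean zero.

Under the uniform suffix law, $\phi_{U_i}(S_{i-1})$ is uniform and independent of any one earlier token. By the density bound, $\E[I_l|\chi_i|]\le3/q^2$. Since $(\sum_lI_l)^2\le N\sum_lI_l$, the third summand contributes $O(aN^3\omega^2/q^2)=O(N^3\omega\mu)$.

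Let $\sigma_y$ be the contribution of the middle summand. For $i=1$, the terms with $l\ne H$ vanish on averaging over $S_0$. For $i\ge2$ they vanish by Lemma~\ref{lem:indep}(b), except when $i=H$ and $l=H-2$, the lag of $S_1$. For $l=H$, the part $\kp I_H\chi_i$ has mean zero. Therefore
\[
\sigma_y=2\mu\big(h_{1,y}+(H-1)h_{2,y}+h_{3,y}\big),
\]
where
\begin{align*}
h_{1,y}(x)&=\one\{x_0\in\cU,\,x_H\in\cS\}\big(\one\{\phi_{x_0}(x_H)=y\}-1/q\big),\\
h_{2,y}(x)&=\one\{x_0\in\cS,\,x_H\in\cU\}\big(\one\{\phi_{x_H}(x_0)=y\}-1/q\big),\\
h_{3,y}(x)&=q^2\,\E_{2H}\big[(\kp+I_0)I_{H-2}\chi_H\big].
\end{align*}
If $x_{H-2}$ is not a state, then $h_{3,y}(x)=0$. Otherwise $\E[I_{H-2}\chi_H]$ is a probability in $[0,2/q^2]$ minus $1/q^2$. Similarly, $\E[I_0I_{H-2}\chi_H]$ is either zero or a probability in $[0,2/q^3]$ minus $1/q^3$, because $S_1$ and $S_{H-1}$ are independent. At $t'=2H$ we have $\kp\le2/N$. Hence
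\[
|h_{3,y}|\le2/N+1/q\le5/12 .
\]
This proves (a). It also proves (c), since exactly one of $h_1,h_2$ is active there and $2\mu(1-5/6)=\mu/3$.

For (b), each of the three functions depends only on $t$, $x_0$ and one further token, at lag $H$ or $H-2$. Each sums to zero over the class of that token. For $h_3$ this holds because $\E_{2H}[(\kp+I_0)\chi_H]=0$. The further token is uniform and independent of $x_0$, since the only dependent pair $(S_1,S_H)$ lies at distance $H-1$.
\end{proof}

\begin{lemma}[The sample event]\label{lem:sample}
With probability at least $1-\delta/8$, the following bounds hold for all $x\in\cX$ and all states or controls $y,y'$.
\begin{enumerate}
\item[(a)] $|\Eh_t\one\{Y=y\}-1/q|\le\vartheta q^{-3/2}$ whenever $y\in c(t)$.
\item[(b)] $\emp{K_\perp(x,\cdot)\one\{Y=y\}}$ is within $\vartheta/q^2$ of its mean.
\item[(c)] $\norm{(\Eh_t-\E_t)[h\Phi]}\le\vartheta\max|h|/q$ for $t\ge1$, when $h=1$ or $h=\sigma_y-\sigma_{y'}$.
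\item[(d)] $\Eh_t|K_\perp(x,\cdot)|\lesssim1/q$, $\ \Eh_tK_\perp(x,\cdot)^2\lesssim1/q$, and $\norm{\Eh_t\Phi_\perp}\lesssim\sqrt\omega/q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Lambda=\log(qN/\delta)$. In (a), Bernstein's inequality and a union bound give deviation $O(\sqrt{\Lambda/(q\nrec)}+\Lambda/\nrec)$.

In (b), one record contributes a variable of size $O(N)$. Lemma~\ref{lem:indep} gives $\E_t[I_l\one\{Y=y\}]\le2/q^2$, so by Lemma~\ref{lem:geometry}(a) its second moment is $O(N^2/q^2)$. There are at most $Nq^N$ prefixes. Bernstein's inequality gives the uniform deviation $O\big((N/q)\sqrt{N\Lambda/\nrec}+N^2\Lambda/\nrec\big)$.

In (c), the norm has mean at most $3\max|h|/\sqrt{\nrec}$, and one record changes it by at most $6\max|h|/\nrec$. The bounded differences inequality gives the uniform bound $O(\max|h|\sqrt{\Lambda/\nrec})$. The choice of $\nrec$ now yields (a)--(c).

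Every token of a prefix is the next token at an earlier position. So (a) gives $\Eh_tI_l\le2/q$, and the first two bounds of (d) follow from Lemma~\ref{lem:geometry}(a). Each coordinate of $\Phi$ involves at most two tokens. By Lemma~\ref{lem:indep}(c), the vector $\E_t\Phi-\Phi_0(t)$ vanishes outside the $2q^2$ coordinates of the pair $(S_1,S_H)$, where its entries are at most $\sqrt\omega/q^2$ in size. Together with (c), this proves the last bound.
\end{proof}

\section{The empirical ridge optimum}\label{app:ridge}
Throughout this appendix we work on the event of Lemma~\ref{lem:sample}. Let $\hat f=(\hat f_y)_{y\in\cV}$ minimize
\begin{equation}\label{eq:objective}
J(f)=\emp{-\log\operatorname{softmax}_Y f(x)}+\tfrac\lambda2\norm f_F^2
\end{equation}
over $\R^{\cV\times k}$, and let $p_y(x)$ be its predicted probabilities. The optimality condition is
\begin{equation}\label{eq:kkt}
\lambda\hat f_y=\emp{(\one\{Y=y\}-p_y)\Phi}.
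\end{equation}

\begin{proposition}[Margins on every legal prefix]\label{prop:ridge}
The logits $\Theta\hat f(x)$ have the following properties. For $x\in\cX_t$ with $t>H$, the correct token exceeds every other token by at least $\tau$. For $x\in\cX_H$, every control exceeds every token outside $\cU$ by at least $\tau$, and any two controls differ by at most $\rho/8$.
\end{proposition}

The proof closes this appendix. Fix two tokens $y,y'$ that are both states or both controls, and put
\[
D=\hat f_y-\hat f_{y'},\qquad Z=\one\{Y=y\}-\one\{Y=y'\},\qquad b=\emp{Z\Phi},\qquad\Delta_t=\Eh_tZ .
\]
Put $\sigma=\sigma_y-\sigma_{y'}$, with $\sigma(\varnothing)=0$, and define the remainder $n(x)=b_\perp(x)-\sigma(x)$. Since $\E_tZ=0$, the mean of $b_\perp(x)=\emp{ZK_\perp(x,\cdot)}$ is $G_y(x)-G_{y'}(x)$ for $x\ne\varnothing$. Lemmas~\ref{lem:signal} and~\ref{lem:sample}, with \eqref{eq:sizes}, give $|\Delta_t|\le2\vartheta q^{-3/2}$ and
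\begin{equation}\label{eq:errors}
\mathcal E:=\frac\vartheta{q^2}+\norm n_\infty+\xi\norm\sigma_\infty\lesssim
\begin{cases}N\xi\mu&\text{for states},\\ \mu\sqrt\omega\,\rho/\tau&\text{for controls}.\end{cases}
\end{equation}

\begin{lemma}[The equation for two rows]\label{lem:rows}
Let $m(x)=\int_0^1p_y(x)^sp_{y'}(x)^{1-s}\,ds$. Let $\mathcal C=\emp{m\,\Phi\Phi^\top}$ and $\mathcal A=(\lambda I+\mathcal C)^{-1}$. Then $D=\mathcal Ab$ and $\norm D\lesssim\xi$.
\end{lemma}
\begin{proof}
Since $D(x)=\log(p_y(x)/p_{y'}(x))$, we have $p_y(x)-p_{y'}(x)=m(x)D(x)$. Subtracting two instances of \eqref{eq:kkt} gives $\lambda D+\mathcal CD=b$. The matrix $\mathcal C$ is positive semidefinite, so $\norm D\le\norm b/\lambda$.

The position part is $b_0=\sum_t\Delta_t\Phi_0(t)$, so $\norm{b_0}\lesssim\vartheta(\nu+N)q^{-3/2}\lesssim\sqrt\omega\,q^{-3/2}$. For the token part, $\norm{b_\perp}_\infty\lesssim N\mu$ and $\emp{|Z|}\le4N/q$. Hence
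\[
\norm{b_\perp}^2=\emp{Z\,b_\perp(x)}\lesssim N^2\omega/q^3 .
\]
Thus $\norm b/\lambda\lesssim NP\sqrt\omega=\xi$.
\end{proof}

\begin{lemma}[Output format]\label{lem:format}
There are numbers $\bar p_v(t)$, constant on each class of tokens $v$, such that
\[
p_v(x)=(1+O(\xi))\,\bar p_v(t)\qquad(v\in\cV,\ t\ge1,\ x\in\cX_t).
\]
They satisfy $\bar p_v(t)=o(1)/q$ for $v\notin c(t)$, and $\bar p_v(t)=(1-o(1))/|c(t)|$ for $v\in c(t)$. Moreover, $p_v(\varnothing)=(\one\{v\in\cS\}+o(1))/q$.
\end{lemma}
\begin{proof}
\emph{Reduction to classes.} Let $\mathcal G$ be the space of matrices whose rows are constant on classes. Write $\hat f=\hat g+f^\circ$, where $\hat g\in\mathcal G$ holds the class averages. Lemma~\ref{lem:rows}, applied to every pair, gives $\norm{f^\circ_v}\lesssim\xi$ for every row. Let $\epsilon_c(x)$ be the logarithm of the average of $e^{f^\circ_v(x)}$ over $v\in c$. By Jensen's inequality and Hoeffding's lemma, $0\le\epsilon_c(x)\lesssim\xi^2$ for $x\ne\varnothing$. Also $0\le\epsilon_c(\varnothing)\le O(\xi\nu)\le\nu$.

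For $g\in\mathcal G$, the class probabilities of $g+f^\circ$ are $\pi_c(x;g)\propto|c|\,e^{g_c(x)+\epsilon_c(x)}$. Up to an additive constant, $J(g+f^\circ)$ equals
\[
J_1(g)=\emp{-\log\pi_{c(t)}(x;g)}+\tfrac\lambda2\norm g_F^2 .
\]
So $\hat g$ minimizes $J_1$ over $\mathcal G$. Let $\bar g$ minimize $J_1$ over those $g\in\mathcal G$ whose rows lie in $\cH_0$.

\emph{The size of $\bar g$.} Put $\Gamma=1+\log(N|\cV|/\lambda)$, so that $N^2\Gamma/P=o(1)$. Consider the logits that equal $\Gamma$ on the class $c(t)$ for $t\ge1$, equal $\Gamma+\nu$ on $\cS$ for $t=0$, and vanish otherwise. Each row has boundedly many jumps in $t$. By Lemma~\ref{lem:geometry}(b), these logits are realized by rows in $\cH_0$ of norm $O(N\Gamma)$. Their class loss is at most $N|\cV|e^{1-\Gamma}=\lambda$. Comparing values of $J_1$ gives $\norm{\bar g}_F\lesssim\sqrt q\,N\Gamma$.

\emph{Residuals.} For a token $v$ of class $c$, put
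\[
\varrho_v(x)=\big(\one\{c=c(t)\}-\pi_c(x;\bar g)\big)/|c|,\qquad\bar\varrho_v(t)=\Eh_t\varrho_v .
\]
The gradient of $J_1$ within $\mathcal G$ at $\bar g$ has rows $\lambda\bar g_v-\emp{\varrho_v\Phi}$. Its $\cH_0$ part vanishes, so $\lambda\bar g_v=\sum_t\bar\varrho_v(t)\Phi_0(t)$. Lemma~\ref{lem:geometry}(c) gives
\begin{equation}\label{eq:residual}
\Big(\sum_{t,v}\bar\varrho_v(t)^2\Big)^{1/2}\le2N\lambda\norm{\bar g}_F\lesssim\frac{N^2\Gamma}{qP}=\frac{o(1)}q .
\end{equation}
Let $\bar p(t)=\operatorname{softmax}\bar g(t)$. For $t\ge1$ and $v\in c$ we have $\pi_c(x;\bar g)=(1+O(\xi^2))|c|\bar p_v(t)$. Since $1-\pi_{c(t)}$ is the sum of the other class probabilities, $\varrho_v(x)=(1+O(\xi^2))\bar\varrho_v(t)$ for every $v$. Now \eqref{eq:residual} gives the stated bound on $\bar p_v(t)$ for $v\notin c(t)$. Summing over those tokens gives the bound for $v\in c(t)$.

\emph{From $\bar g$ to $\hat g$.} For any function $h$, Lemma~\ref{lem:sample}(d) gives
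\[
\norm{\Eh_t[h\Phi_\perp]}^2\le\norm h_\infty^2\max_x\Eh_t|K_\perp(x,\cdot)|\lesssim\norm h_\infty^2/q .
\]
Apply this to $h=\varrho_v-\bar\varrho_v(t)$ on $\cX_t$, and use the bound on $\Eh_t\Phi_\perp$. The result is
\[
\norm{\Eh_t[\varrho_v\Phi_\perp]}\lesssim|\bar\varrho_v(t)|(\sqrt\omega+\xi^2)/\sqrt q ,
\]
and the left side vanishes at $t=0$. By \eqref{eq:residual} and Cauchy--Schwarz over $t$, the gradient at $\bar g$ has Frobenius norm $O(\sqrt N(\sqrt\omega+\xi^2)q^{-3/2})$. Strong convexity and \eqref{eq:sizes} give
\[
\norm{\hat g-\bar g}_F\lesssim P\sqrt N(\sqrt\omega+\xi^2)\lesssim\xi .
\]
Hence $\norm{\hat f_v-\bar g_v}\lesssim\xi$ for every row, which proves the claim for $t\ge1$.

\emph{The empty prefix.} Read \eqref{eq:kkt} in the coordinate of $\Phi$ that equals $\nu\one\{t=0\}$. It gives
\[
|\Eh_0\one\{Y=v\}-p_v(\varnothing)|\le\lambda\norm{\hat f_v}/\nu\lesssim\lambda\sqrt q\,N\Gamma=o(1)/q .
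\]
Lemma~\ref{lem:sample}(a) completes the proof.
\end{proof}

The weight $m$ lies between $p_y$ and $p_{y'}$. Writing $\bar m_t=\bar p_y(t)$, we obtain for $x\in\cX_t$
\begin{equation}\label{eq:weights}
m(x)\le\frac2q,\qquad m(x)\ge\frac1{2q}\ \text{ if }y\in c(t),\qquad m(x)=(1+O(\xi))\bar m_t\ \text{ if }t\ge1 .
\end{equation}

\begin{lemma}[Pointwise stability of the row equation]\label{lem:resolvent}
Let $h$ be a function on $\cX$, and let $e=\mathcal A\emp{mh\Phi}$. If $y\in c(t)$ and $x\in\cX_t$, then $|e(x)|\lesssim NP\norm h_\infty$.
\end{lemma}
\begin{proof}
Write $\norm h_m^2=\emp{mh^2}$, which is at most $(2N/q)\norm h_\infty^2$. The definition of $e$ reads
\[
\lambda e=\emp{m\,(h-e(\cdot))\,\Phi}.
\]
Taking the inner product with $e$ gives $\norm e_m\le\norm h_m$. Taking the inner product with $\Phi_\perp(x')$, for any $x'\in\cX$, and using Lemma~\ref{lem:sample}(d), gives
\[
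|e_\perp(x')|\le\frac2\lambda\norm h_m\norm{K_\perp(x',\cdot)}_m\lesssim\frac1\lambda\sqrt{\frac Nq}\,\sqrt{\frac N{q^2}}\,\norm h_\infty=NP\norm h_\infty .
\]
Finally, $e_0(t)=\Eh_t[e-e_\perp]$. By \eqref{eq:weights}, $\Eh_t|e|\le\sqrt{2q}\,\norm e_m\le2\sqrt N\norm h_\infty$.
\end{proof}

\begin{lemma}[Row differences follow the signal]\label{lem:difference}
If $t\ge1$, $y\in c(t)$ and $x\in\cX_t$, then $|\lambda D(x)-\sigma(x)|\lesssim NP\mathcal E$.
\end{lemma}
\begin{proof}
From $\lambda\mathcal A=I-\mathcal A\mathcal C$ we get $\lambda D=b_\perp+\mathcal A(\lambda b_0-\mathcal Cb_\perp)$. Substitute $\Phi_0(j)=\Eh_j\Phi-\Eh_j\Phi_\perp$ in $b_0$, and $b_\perp(\cdot)=\sigma+n$ in $\mathcal Cb_\perp$. This gives
\begin{equation}\label{eq:split}
\lambda D=b_\perp+\mathcal A\emp{mh\Phi}-\mathcal Av,
\end{equation}
where, on $\cX_j$,
\[
h=\frac{\lambda\Delta_j}m-n-\sigma\Big(1-\frac{\bar m_j}m\Big),\qquad
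v=\sum_{j\ge1}\big(\lambda\Delta_j\Eh_j\Phi_\perp+\bar m_j\Eh_j[\sigma\Phi]\big).
\]
We have $\Delta_j=0$ unless $y\in c(j)$. So \eqref{eq:weights} gives $\lambda|\Delta_j|/m\lesssim\lambda\vartheta/\sqrt q\le\vartheta/q^2$, and therefore $\norm h_\infty\lesssim\mathcal E$.

To bound $v$, let $x',x''$ be independent source prefixes of length $j\ge1$. Then
\[
\norm{\E_j[\sigma\Phi]}^2=\E\big[\sigma(x')\sigma(x'')K(x',x'')\big].
\]
The part $(\kp+I_0)^2$ of $K$ depends only on the two current tokens, so it contributes nothing by Lemma~\ref{lem:signal}(b). The rest of $K$ lies between $0$ and $5\omega\sum_{l\ge1}I_l$, and has mean at most $5N\omega/q$. Together with Lemma~\ref{lem:sample}(c), this gives
\[
\norm{\Eh_j[\sigma\Phi]}\lesssim\sqrt{N\omega/q}\,\norm\sigma_\infty\le\xi\norm\sigma_\infty/\sqrt q .
\]
Since $\bar m_j\le1/q$, Lemma~\ref{lem:sample}(d) now yields
\[
\norm{\mathcal Av}\le\norm v/\lambda\lesssim N\vartheta/q^2+NP\xi\norm\sigma_\infty\le NP\mathcal E .
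\]
Evaluate \eqref{eq:split} at $x$, using Lemma~\ref{lem:resolvent} for the middle term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
By Lemma~\ref{lem:format}, under $\hat f$ every token of $c(t)$ exceeds every token outside $c(t)$ by at least one. Since $\Theta\ge\tau$, this settles all comparisons between classes.

Let $y$ be the correct state at $x$, and let $y'$ be another state. Lemmas~\ref{lem:signal}(c) and~\ref{lem:difference}, with \eqref{eq:errors} and \eqref{eq:sizes}, give
\[
\lambda D(x)\ge\mu/3-O(N^2P\xi\mu)\ge\mu/4 .
\]
Hence $\Theta D(x)\ge\tau$. For two controls and a prompt $x$, the same bounds give $\lambda|D(x)|\lesssim\xi\mu\rho/\tau$. Hence $\Theta|D(x)|\lesssim\xi\rho$, which is at most $\rho/8$ for large $C_0$.
\end{proof}

\section{Gaussian network foundations}\label{app:net}
\begin{definition}[Initialization]\label{def:init}
Let $d=Rd_h$, let $M_{\rm ff}$ be the feed-forward width, and let $s>0$ be a scale. The biases $b_{\rm ff},c_{\rm ff},b_{\rm out}$ start at zero, and the gain starts at one. All other entries are independent centered Gaussians with these variances:
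\begin{center}\small
\begin{tabular}{ccccccc}\toprule
embedding of $v$ & $Q_h,K_h,V_h$ & $O_h$ & $b_h(l)$ & $B,C$ & $U$ & $W$\\\midrule
$s^4(1-\omega)\nu_v/d$ & $1/d_h$ & $N\omega/((1-\omega)d)$ & $1$ & $s^{-4}$ & $s^2/(M_{\rm ff}d)$ & $1/d$\\\bottomrule
\end{tabular}
\end{center}
Put $s'=s$ for the first member and $s'=\sqrt2s$ for the second. Let $u(x)$ be the input of the readout divided by $s'$, and let $\widetilde W=s'W$. The logits are then $\widetilde Wu(x)$.
\end{definition}

Let $\psi(z)=z/(|z|+\epsilon_f)$ act coordinatewise. For a standard Gaussian $Z$, put $\kappa(r)=\E[Z^2/(r|Z|+\epsilon_f)]$.

\begin{lemma}[Realizing the ideal features]\label{lem:net}
Let $0<\zeta<1$, with $1/\zeta$ polynomial. One can choose $R,d_h,M_{\rm ff},1/s,1/t_{\rm att}$ and $1/r_0$ polynomial so that the following holds with probability at least $1-\delta/4$. Initially $\norm{\widetilde W}_F\le1$, and there are a matrix $\Xi\in\R^{d\times k}$ and an isometry $\mathcal I:\R^k\to\R^d$ such that:
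\begin{enumerate}
\item[(a)] $u(x)$ is within $\zeta$ of both $d^{-1/2}\Xi\Phi(x)$ and $\mathcal I\Phi(x)$, for every $x\in\cX$ and every backbone within Euclidean distance $r_0$ of its initial value;
\item[(b)] $\norm{d^{-1}\Xi^\top\psi(\Xi v)-\kappa(\norm v)v}\le\zeta$ whenever $\norm v\le3N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\approx$ for an approximation whose error and failure probability can be brought below any prescribed inverse polynomial by taking $R,d_h,M_{\rm ff}$ polynomially large. Every Gram matrix below has at most $k^2$ entries, and $k$ does not depend on the widths. So Chebyshev's inequality for each entry is enough.

\emph{Hard attention.} First let head $h$ attend only to the lag $l_h$ with the largest bias. The $l_h$ are independent and uniform. Let $\tilde e_v$ be the embedding of $v$ divided by $s^2$, let $O=[O_1\cdots O_R]$, and put
\[
y_{l,v}=R^{-1/2}\big(\one\{l_h=l\}V_h\tilde e_v\big)_{h\le R},\qquad a_{l,v}=\one\{l=0\}\tilde e_v+Oy_{l,v}.
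\]
Then $z/s^2=\sum_la_{l,x_l}$.

Let $G$ be a Gaussian matrix with $j$ rows and entry variance $1/j$. Then $\ip{Gy}{Gy'}$ has mean $\ip y{y'}$ and variance at most $2\norm y^2\norm{y'}^2/j$. Also $\ip e{Gy}$ has mean zero and variance $\norm e^2\norm y^2/j$. Apply these facts in turn to the embeddings, the $V_h$ and $O$, and note that each head frequency has variance at most $1/R$. We obtain
\begin{gather*}
\ip{\tilde e_v}{\tilde e_{v'}}\approx(1-\omega)\nu_v\one\{v=v'\},\qquad\ip{y_{l,v}}{y_{l',v'}}\approx\one\{l=l'\}\ip{\tilde e_v}{\tilde e_{v'}}/N,\\
\ip{a_{l,v}}{a_{l',v'}}\approx\omega_l\nu_v\one\{(l,v)=(l',v')\}.
\end{gather*}
Thus $z/s^2=\mathcal Tr(x)$ for a matrix $\mathcal T$ with $\mathcal T^\top\mathcal T\approx I$.

\emph{The bilinear block.} We have $(Bz)\odot(Cz)=F\Phi(x)$, where row $j$ of $F$ is $(s^2\mathcal T^\top B_j)\otimes(s^2\mathcal T^\top C_j)$. Given $\mathcal T$, these rows are independent with second moment $\mathcal T^\top\mathcal T\otimes\mathcal T^\top\mathcal T$. Their entries have bounded fourth moments when $\norm{\mathcal T}\le2$. Hence $\Sigma=F^\top F/M_{\rm ff}\approx I$.

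Put $\Xi=\sqrt d\,s^{-1}UF\Sigma^{-1/2}$. Given an $F$ with $\Sigma$ invertible, $\Xi$ has independent standard Gaussian entries. So $\Xi^\top\Xi/d\approx I$, and we take $\mathcal I=\Xi(\Xi^\top\Xi)^{-1/2}$. In operator norm,
\[
UF/s\approx d^{-1/2}\Xi\approx\mathcal I .
\]

\emph{Part (b).} For a row $\Xi_i$, rotation invariance gives $\E[\psi(\ip{\Xi_i}v)\Xi_i]=\kappa(\norm v)v$. We use the contraction inequality \citep[Theorem~4.12]{LT}: for independent random signs $\varsigma_i$ and $\Lambda$-Lipschitz functions $\varphi_i$ that vanish at zero,
\[
\E\sup_t\Big|\sum_i\varsigma_i\varphi_i(t_i)\Big|\le2\Lambda\,\E\sup_t\Big|\sum_i\varsigma_it_i\Big| .
\]
For coordinate $j$, symmetrize and apply it with $t_i=\Xi_{ij}\ip{\Xi_i}v$, $\varphi_i(t)=\Xi_{ij}\psi(t/\Xi_{ij})$ and $\Lambda=1/\epsilon_f$. The expected supremum of the error in that coordinate is at most
\[
\frac{12N}{\epsilon_f}\,\E\Big\|d^{-1}\sum_i\varsigma_i\Xi_{ij}\Xi_i\Big\|\le\frac{12N}{\epsilon_f}\sqrt{\frac{k+2}d}.
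\]
Sum over $j$ and use Markov's inequality. None of the estimates so far depends on $s$ or $t_{\rm att}$, so we may now fix the widths.

\emph{Scale, temperature and radius.} With hard attention, $u_{\rm ff}/s=s\mathcal Tr(x)+UF\Phi(x)/s$. The second member multiplies this vector by $1+O(\norm{u_{\rm ff}}^2)$. An inverse polynomial $s$ makes both the first summand and this correction as small as required. It also gives $\norm{\widetilde W}_F\le1$ with the required probability.

By Markov's inequality, all initial parameter norms, and hence all content scores, are polynomially bounded with the required probability. Except with probability $\delta/20$, any two biases of the same head differ by at least $\delta/(20RN^2)$. An inverse polynomial temperature therefore makes the attention mass outside $l_h$ as small as required.

Finally, $u(x)$ is a composition of boundedly many multilinear maps, a softmax and a Lipschitz normalization. On the unit ball around the initialization, it has polynomial Lipschitz constants in the attention weights and in the backbone. This transfers the estimates to soft attention and supplies $r_0$. Only boundedly many events were used, so their failure probabilities can be made to sum to at most $\delta/4$.
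\end{proof}

\section{The Adam path through both stages}\label{app:path}
Take the penalty to be $\lambda s'^2\norm w^2/(2N)$. As a function of $\widetilde W$, $N$ times the source objective is then \eqref{eq:objective} with features $u$, up to a constant. Rescaling a block of parameters, or the objective, only rescales Adam's step and offset. We therefore state readout steps and offsets in these coordinates. We work on the events of Lemmas~\ref{lem:sample} and~\ref{lem:net}, so $\norm{u(x)}\le4$ for $x\ne\varnothing$.

\begin{lemma}[Backbone motion]\label{lem:backbone}
Let $n_{\rm b}$ be the number of backbone parameters. With step $r_0/(73(T+2)\sqrt{n_{\rm b}})$ and any offset, the backbone stays within distance $r_0$ of its initial value during all $T+2$ updates.
\end{lemma}
\begin{proof}
A gradient of age $j$ has weight at most $0.9^j$ in $\widehat m$, and its square has weight at least $0.001\cdot0.999^j$ in $\widehat v$. Cauchy--Schwarz gives
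\[
\widehat m^2\le1000\,\widehat v\sum_{j\ge0}(0.81/0.999)^j\le73^2\,\widehat v .\qedhere
\]
\end{proof}

\begin{lemma}[The source stage]\label{lem:source}
There are polynomial choices of $T$, of the source steps and offset, and of $1/\zeta$, none depending on the widths, with the following property. The readout $\widetilde W_s$ after update $T+1$ satisfies
\[
\norm{\widetilde W_su(x)-\Theta\hat f(x)}\le\rho/16
\]
for every $x\ne\varnothing$ and every backbone within distance $r_0$ of its initial value.
\end{lemma}
\begin{proof}
Let $\mathcal J$ be the objective \eqref{eq:objective} with features $\mathcal I\Phi$. Its minimizer is $W^*=\hat f\mathcal I^\top$. Put
\[
A=2\nu+4,\qquad L_s=NA^2+1,\qquad R_0=1+\sqrt{2N\log|\cV|/\lambda},\qquad G=2NA+2R_0 .
\]
The function $\mathcal J$ is $\lambda$-strongly convex and $L_s$-smooth. Comparison with zero gives $\norm{W^*}_F\le R_0-1$, so the initial readout lies in the ball $\mathcal B$ of radius $R_0$ around $W^*$. On $\mathcal B$, the actual readout gradient has norm at most $G$, with or without the penalty. With the penalty, it differs from $\nabla\mathcal J$ by at most $\zeta'=2N(1+R_0A)\zeta$.

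Put $e_s=\rho\lambda^2/(6400\,\Theta L_s)$, which is at most $\lambda$. Choose $\alpha\le1/L_s$, an offset $\epsilon_s$ and $\zeta\le\rho/(32\Theta R_0)$ so that
\[
9L_s\alpha G+G^2/\epsilon_s+\zeta'\le e_s .
\]
The first $T$ updates use step $\alpha\epsilon_s$, so
\[
\widetilde W_{j+1}=\widetilde W_j-\alpha\mathcal D_j,\qquad\mathcal D_j=\widehat m_j\big/\big(1+\sqrt{\widehat v_j}/\epsilon_s\big).
\]

Suppose that the iterates up to $j$ lie in $\mathcal B$. Then each earlier move has norm at most $\alpha G$, and $\norm{\mathcal D_j-\widehat m_j}_F\le G^2/\epsilon_s$. The weights in $\widehat m_j$ have mean age at most $9$. Hence $\norm{\mathcal D_j-\nabla\mathcal J(\widetilde W_j)}_F\le e_s$, and
\[
\norm{\widetilde W_{j+1}-W^*}_F\le(1-\alpha\lambda)\norm{\widetilde W_j-W^*}_F+\alpha e_s .
\]
So the iterates never leave $\mathcal B$. With $T=\lceil(\alpha\lambda)^{-1}\log(\lambda R_0/e_s)\rceil$ we get $\norm{\widetilde W_{T+1}-W^*}_F\le2e_s/\lambda$.

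In update $T+1$ the newest gradient lacks the term $\lambda\widetilde W_{T+1}$. Its weight in $\widehat m$ is $\beta=0.1/(1-0.9^{T+1})\in[0.1,1]$. By the same estimate, $\mathcal D_{T+1}$ is within $e_s$ of $\nabla\mathcal J(\widetilde W_{T+1})-\beta\lambda\widetilde W_{T+1}$. Therefore
\[
\norm{\mathcal D_{T+1}+\beta\lambda W^*}_F\le5L_se_s/\lambda .
\]
Use step $(\Theta-1)\epsilon_s/(\beta\lambda)$ for this update. Then
\[
\norm{\widetilde W_s-\Theta W^*}_F\le50\,\Theta L_se_s/\lambda^2=\rho/128 .
\]
The logit error is at most $4\rho/128+\Theta R_0\zeta\le\rho/16$.
\end{proof}

\begin{lemma}[The reward batch]\label{lem:batch}
On every prompt, $w_s$ generates the exact trajectory of some control with probability at least $1-\varepsilon_0$. It gives each control probability at most $e^{\rho/4}/q$. With probability at least $1-\delta/2-\delta/200$, the batch contains a rewarded output, and every rewarded output is the exact trajectory of $\eta$.
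\end{lemma}
\begin{proof}
By Proposition~\ref{prop:ridge} and Lemma~\ref{lem:source}, the margins of $w_s$ are at least $\tau-1\ge L$, and its control logits on a prompt differ by at most $\rho/4$. A union bound over tokens and decisions bounds the probability of an inexact output by $N|\cV|e^{-L}=\varepsilon_0$. The exact trajectory of $\eta$ has probability at least
\[
(1-\varepsilon_0)^2\frac{e^{-\rho/4}}q\ge\frac{1-\rho/2}q\ge\frac1{(1+\rho)q}.
\]
It is absent from the batch with probability at most $e^{-Q/((1+\rho)q)}\le\delta/2$. Some output is inexact with probability at most $Q\varepsilon_0\le\delta/200$. Exact trajectories of other controls have other endpoints, so they are rejected.
\end{proof}

\begin{lemma}[One reward update]\label{lem:reward}
Use readout step $\gamma/\sqrt d$ and offset $\epsilon_f/\sqrt d$, and assume $4\gamma\zeta(1+N/\epsilon_f)\le1$. On the event of Lemma~\ref{lem:batch}, $w_f$ generates the exact trajectory of $\eta$ with probability at least $1-\varepsilon_0$ on every prompt.
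\end{lemma}
\begin{proof}
Let $J\ge1$ be the number of rewarded outputs, and let $p$ now denote the probabilities of $w_s$. Define
\[
v_y=\frac1Q\sum_{\text{rewarded outputs}}\ \sum_{\text{decisions }(x,Y)}\big(\one\{Y=y\}-p_y(x)\big)\Phi(x).
\]
The gradient $g_y$ of row $y$ is the same sum with $u$ in place of $\Phi$. So $\norm{v_y}\le3N$ and $\norm{g_y-d^{-1/2}\Xi v_y}\le N\zeta$.

After the reset, Adam adds $\gamma d^{-1/2}\psi(\sqrt d\,g_y)$ to row $y$. This vector has norm at most $\gamma$, and it is $(\gamma/\epsilon_f)$-Lipschitz in $g_y$. Let $\ell_y(x)$ be its inner product with the feature $u(x)$ of the updated backbone. Then $|\ell_y(x)|\le4\gamma$ for $x\ne\varnothing$. Lemma~\ref{lem:net}(b) is uniform in $v$, so it applies to $v_y$ even though $v_y$ depends on $\Xi$. Together with Lemma~\ref{lem:net}(a), it gives, for every prompt $X$,
\begin{equation}\label{eq:increment}
\big|\ell_y(X)-\gamma\kappa(\norm{v_y})v_y(X)\big|\le4\gamma N\zeta/\epsilon_f+\gamma\zeta+3\gamma\zeta\le1 .
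\end{equation}

A control $y\ne\eta$ is never generated in a rewarded output. Since $K\ge0$, we have $v_y(X)\le0$, and so $\ell_y(X)\le1$.

For row $\eta$, each rewarded output has a first coefficient in $[1/2,1]$. Its later coefficients have total size at most $\varepsilon_0\le1/200$. Therefore
\[
v_\eta(X)\ge\frac JQ\Big(\frac12\cdot\frac14-9\varepsilon_0\Big)\ge\frac J{16Q},\qquad\norm{v_\eta}\le\frac{4J}Q .
\]
Jensen's inequality for the Gaussian law weighted by $Z^2$ gives $\kappa(r)\ge1/(r\,\E|Z|^3+\epsilon_f)\ge1/(2r+\epsilon_f)$. As $\epsilon_f\le1/Q$, we get $\kappa(\norm{v_\eta})\ge Q/(9J)$. Now \eqref{eq:increment} gives $\ell_\eta(X)\ge\gamma/144-1=L+2$.

Lemma~\ref{lem:source} also covers the updated backbone, so the final logits are within $\rho/16$ of $\Theta\hat f_y(x)+\ell_y(x)$. On every prompt, $\eta$ therefore exceeds each other control by at least $L$. All the margins of Proposition~\ref{prop:ridge} remain at least $\tau-1-8\gamma=L$. Any deviation from the exact trajectory of $\eta$ thus has total probability at most $N|\cV|e^{-L}=\varepsilon_0$.
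\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Make the choices in the following order. First take Definition~\ref{def:budgets}. Next take the steps, the offsets, $T$ and $\zeta$ from Lemmas~\ref{lem:source} and~\ref{lem:reward}. Then take the widths, scale, temperature and radius from Lemma~\ref{lem:net}, and finally the backbone step from Lemma~\ref{lem:backbone}. Each choice is polynomial in the earlier ones, and none involves the world or the training law.

The events of Lemmas~\ref{lem:sample}, \ref{lem:net} and~\ref{lem:batch} fail with total probability at most $\delta/8+\delta/4+\delta/2+\delta/200<\delta$. On their intersection, Lemma~\ref{lem:reward} gives the first conclusion.

The exact trajectory of a control other than $\eta$ has a wrong first state and a wrong endpoint. By Lemma~\ref{lem:batch}, each metric of $w_s$ is therefore at most $e^{\rho/4}/q+\varepsilon_0\le(1+\rho)/q$. This is the second conclusion.

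Theorem~\ref{thm:main} follows. The exact trajectory of $\eta$ counts toward $E$, $M$ and $S$ and has no violation, and $\vartheta^{-2}=\tau^2P^{21}/(a\rho)^2$ gives the stated order of $\nrec$.
\end{proof}

\section{The budgets of the earlier theorem}\label{app:earlier}
The middle column of Table~\ref{tab:compare} comes from Appendix~F.5 of \citet{YL}, whose notation we use in this appendix only. Their constants evaluate to $K_{\rm mom}\approx72.7$, $C_{\rm move}\approx183.6$ and $C_0\approx2.36\cdot10^{-4}$. Hence their tolerance satisfies
\[
h_0^{-1}\ge E_{\exp}\ge[15(q-1)]^{2\sqrt{12}\,C_{\rm move}/C_0}>[15(q-1)]^{5\cdot10^6}.
\]
Their horizon obeys $H\ge2\log_2B_H\ge4\log_2h_0^{-1}>10^8$. A single source batch has $B_s\ge h_0^{-2}>q^{10^7}$ records. Their reward batch is
\[
B_R=\Theta\big(qkn^2\varepsilon_g^{-2}\log(qk/\delta)\big),\qquad k=\Theta(q^2H^2),\quad n=H+2,\quad\varepsilon_g^{-1}=\Theta(q^3\log^2q),
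\]
which is $\widetilde\Theta(q^9H^4)$.

\end{document}
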